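\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Price of an Unknown Disturbance Law in Linear $H_2/H_\infty$ Control with Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the separation solution of the partially observed $H_2/H_\infty$ problem, the disturbance is a feedback of the observation and the Kalman filter takes it as an input. We determine what is lost when the disturbance is unmeasured and its feedback law is only known to lie in a given finite or countable list. The plant is linear with additive Gaussian noise. The level $\gamma$ is assumed to be attainable by state feedback and not to be reached by disturbances invisible to the sensor. One output feedback then retains both the level $\gamma$ and the nominal performance of a reference design, such as LQG, up to an additive excess $\kappa\log(1/\pi_i)$ against a law of prior weight $\pi_i$. The infimum of the possible constants $\kappa$, over all nonlinear controllers of linear growth, is the solvability threshold of one Riccati equation. For stable stationary designs of left-invertible minimum-phase plants, this threshold is bounded in the horizon. For $M\to\infty$ independent copies of a plant with analytic coefficients, we find the whole trade-off between entropy and performance: against the worst list of $e^{Mh}$ laws, the optimal excess per plant tends to $\inf_{\kappa\ge0}\{\kappa h+\mu(\kappa)\}$, where $\mu$ is a convex mixed $H_2/H_\infty$ filtering cost.
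\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{M}{ixed} $H_2/H_\infty$ control asks for one feedback that performs well under white noise and attenuates disturbances for which no statistical model is available. The classical approaches minimize an auxiliary cost \cite{BH,DZGB} or solve a Nash game \cite{LAH,CZ}. With state feedback, the two objectives can sometimes be met without compromise \cite{RK}. With a noisy sensor they compete, since the controller must tell the disturbance from the noise.

Xiao, Yang and Meng \cite{XYM} recently obtained a separation structure for the partially observed Nash problem, building on \cite{SX}. A zero-sum counterpart is given in \cite{YY}. Their disturbance is adapted to the observation, and their feedback gains and attenuation level do not depend on the sensor. However, the filter of \cite[Sec.~III]{XYM} contains the disturbance $v$. To run it, the controller must measure $v$ or know the law that generates $v$ from the observation. That games with a common noisy observation are sensitive to such details was pointed out by Ba\c{s}ar \cite{Basar}.

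Thus \cite{XYM} treats a disturbance that has no secret, whereas classical output feedback treats one whose secret is unlimited. Suppose instead that a vehicle faces one of $N$ known gust or attack models, each of which may react nonlinearly to the sensor signal and the control. How much of the measured-disturbance performance survives?

Related questions have sharp answers in other settings. Vovk \cite{Vovk} found the best coefficient of $\log N$ in prediction with expert advice. The value of a repeated matrix game against a player of limited entropy is known \cite{NO,GV,VG}. Closest to us, No and Weissman \cite{NW}, using \cite{Weissman}, identified the minimax regret for causally estimating the input of a Gaussian channel with a capacity. In control, banks of filters go back to \cite{Magill}, and gain bounds for finitely many linear models are given in \cite{Rantzer}. We know of no earlier result that gives the best coefficient, or the value as a function of entropy, for $H_2/H_\infty$ control. There are two obstacles.

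First, Bayesian mixing bounds the error in predicting the sensor signal, but the controller needs the unobserved state. We use the Bayesian prediction as a second sensor, whose error has finite energy, and feed it to an $H_\infty$ observer.

Second, the resulting upper bound is dual to a problem in which the disturbance may disclose part of its hidden state at no cost in entropy. An actual disturbance has no such move. We reproduce it with a layered code, each layer of which has just enough entropy to stay hidden until a prescribed time.

Under Assumptions \ref{a1}--\ref{a3} below, the contributions are the following.
\begin{enumerate}
\item A bounded real lemma with an entropy term, an explicit controller, and a proof that its constant $\kappa^*$ is optimal for a single plant on every horizon (Theorem \ref{t1}).
\item For stable stationary designs of left-invertible minimum-phase plants with a detectable cost, the worst excess over all horizons and all lists of $N$ laws is $(\kappa_\infty+o(1))\log N$, where $\kappa_\infty=\sup_T\kappa^*<\infty$ (Theorem \ref{t2}).
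\item For many copies of a plant with analytic coefficients, the exact value at every entropy $h>0$ per plant (Theorem \ref{t3}). It leaves the measured-disturbance value with slope $\kappa^*$ and reaches the value of a linear design at a finite entropy.
\end{enumerate}

Section \ref{sec2} states the problem and Section \ref{sec3} reduces it to estimation. Section \ref{sec4} proves the first two results and Section \ref{sec5} the third. Section \ref{sec6} gives an example and Section \ref{sec7} concludes.

\section{Preliminaries}\label{sec2}
\subsection{Notations}
We write $\|f\|_\tau^2=\int_0^\tau|f|^2\dd t$ and $\|f\|=\|f\|_T$. The restriction of a path $f$ to $[0,t]$ is $f^t$. The semidefinite order is $\succeq$, and $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information. Logarithms are natural. Time arguments are usually omitted.

\subsection{Problem Statement}
On $[0,T]$ consider
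\begin{equation}\label{plant}
\begin{aligned}
\dd x&=(Ax+B_1v+B_2u+b)\dd t+C\dd W+D\dd\widetilde W,\qquad x(0)=x_0,\\
\dd y&=Ex\,\dd t+\dd W,\qquad y(0)=0,\qquad z=\begin{pmatrix}Qx\\u\end{pmatrix},
\end{aligned}
\end{equation}
with independent standard Brownian motions $W,\widetilde W$. This is the model of \cite{XYM}, after its known sensor bias and invertible sensor noise matrix are removed by an affine change of $y$. Fix a level $\gamma>0$, a reference feedback $u=U\widehat x+U_0$, and a terminal weight $X_T\succeq0$, which may be zero. The reference may be the LQG feedback or the Nash feedback of \cite{XYM}.

\begin{ass}\label{a1}
The coefficients in \eqref{plant} and $U,U_0$ are deterministic and $C^1$. The vector $x_0$ is Gaussian and independent of $(W,\widetilde W)$.
\end{ass}

\begin{ass}\label{a2}
The state-feedback $H_\infty$ equation
\begin{equation}\label{X}
\dot X+A^\top X+XA+Q^\top Q+X(\gamma^{-2}B_1B_1^\top-B_2B_2^\top)X=0,\qquad X(T)=X_T,
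\end{equation}
has a solution on $[0,T]$.
\end{ass}
Reading \eqref{X} as a Lyapunov equation for $A-\frac12B_2B_2^\top X$ shows that $X\succeq0$.

We use the weak formulation. Under a measure $\mathbb Q$, let $y$ be a Brownian motion independent of $(x_0,\widetilde W)$, with augmented filtration $\mathbb Y=\{\cY_t\}$.

\begin{defn}
A process $f$ is \emph{admissible} if it is $\mathbb Y$-progressive and $|f(t)|\le c(t)(1+\sup_{[0,t]}|y|)$ for a deterministic $c\in L^2(0,T)$. A \emph{controller} is an admissible $u$. A \emph{disturbance law} is a measurable map $v(t)=\psi(t,y^t,u^t)$ such that, for some $c\in L^2(0,T)$,
\[
|\psi(t,y,0)|\le c(t)\Big(1+\sup_{[0,t]}|y|\Big),\qquad
|\psi(t,y,u)-\psi(t,y,u')|\le c(t)\int_0^t|u-u'|.
\]
A \emph{list} is a finite or countable family of laws with a common $c$. Its \emph{weights} are numbers $\pi_i>0$ with sum one.
\end{defn}

For admissible $u,v$, define $x$ by \eqref{plant} with $\dd W=\dd y-Ex\,\dd t$. Bene\v{s}'s criterion \cite[Cor.~3.5.16]{KS}, applied conditionally on $x_0$, shows that the stochastic exponential of $\int\langle Ex,\dd y\rangle$ is the density of a probability $\PP^{u,v}$. Under it \eqref{plant} holds, and $\sup|y|$ has all moments by Gronwall's inequality. A controller is a fixed functional of $y$, so it has no other access to $v$.

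Let $x^\circ,\widehat x^\circ,u^\circ,z^\circ$ be the state, Kalman estimate, control and output of the reference loop, run with $v=0$ and the same $(x_0,W,\widetilde W)$. Put $\bar x=x-x^\circ$ and $\bar u=u-u^\circ$. As in \cite{XYM}, attenuation is measured on a difference of trajectories. The \emph{excess} is
\begin{equation}\label{excess}
\Delta(u,v)=\EE^{u,v}\big[\|z-z^\circ\|^2+\bar x(T)^\top X_T\bar x(T)-\gamma^2\|v\|^2\big].
\end{equation}

\begin{rmk}\label{r1}
A bound on $\Delta$ expresses both objectives. For $v\ne0$ it is attenuation at level $\gamma$ with an additive constant. For $v=0$ it bounds $\EE\|z-z^\circ\|^2$. If the reference is the LQG feedback, then $z-z^\circ$ is orthogonal to $z^\circ$ when $v=0$, so the $H_2$ cost exceeds its unconstrained minimum by at most $\Delta(u,0)$.
\end{rmk}

We also consider $M$ copies of \eqref{plant} with independent noises and initial states. Controllers and laws may then use all $M$ observations, and $\Delta$ is summed over the copies. All matrices act copy by copy.

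\begin{pro}
Find the infimum of the constants $\kappa$ for which every weighted list admits a controller with $\Delta(u,\psi_i)\le\kappa\log(1/\pi_i)$ for all $i$. Determine the growth of
\[
\cR_T(M,N)=\sup_{\psi_1,\dots,\psi_N}\ \inf_u\ \max_{i\le N}\Delta(u,\psi_i).
\]
\end{pro}
Laws may be repeated, so $\cR_T$ is nondecreasing in $N$. The zero law shows that $\cR_T\ge0$.

\section{Filtering Equation and Reduction to Estimation}\label{sec3}
We use the following standard facts of conditionally Gaussian filtering \cite[Chs.~7 and 12]{LS}. Under $\PP^{u,v}$, the estimate $\widehat x(t)=\EE[x(t)\mid\cY_t]$ satisfies
\begin{equation}\label{kalman}
\begin{gathered}
\dd\widehat x=(A\widehat x+B_1v+B_2u+b)\dd t+K\dd\nu,\qquad \dd\nu=\dd y-E\widehat x\,\dd t,\\
K=\Sigma E^\top+C,\qquad \dot\Sigma=A\Sigma+\Sigma A^\top+CC^\top+DD^\top-KK^\top,
\end{gathered}
\end{equation}
with $\widehat x(0)=\EE x_0$ and $\Sigma(0)=\operatorname{Cov}x_0$. The innovation $\nu$ is a $\mathbb Y$-Brownian motion. The density $\dd\PP^{u,v}/\dd\mathbb Q$ on $\cY_t$ is the stochastic exponential of $\int\langle E\widehat x,\dd y\rangle$.

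The equation of $x-\widehat x$ contains neither $u$ nor $v$. The actual and reference loops therefore have the same estimation error and innovation, and
\begin{equation}\label{xbar}
\bar x=\widehat x-\widehat x^\circ,\qquad \dot{\bar x}=A\bar x+B_1v+B_2\bar u,\qquad \bar x(0)=0.
\end{equation}
Set $\chi=(\bar x,\widehat x^\circ)$ and $r=v-\gamma^{-2}B_1^\top X\bar x$, and define
\[
\cA=\begin{pmatrix}A+\gamma^{-2}B_1B_1^\top X&-B_2U\\-KE&A+B_2U-KE\end{pmatrix},\quad
\cB=\begin{pmatrix}B_1\\0\end{pmatrix},\quad \cE=(E\ \ E),\quad \cL=(-B_2^\top X\ \ U).
\]
Then $E\widehat x=\cE\chi$ and
\begin{equation}\label{chi}
\dd\chi=(\cA\chi+\cB r)\dd t+\begin{pmatrix}B_2(u-U_0)\\B_2U_0+b\end{pmatrix}\dd t+\begin{pmatrix}0\\K\end{pmatrix}\dd y .
\end{equation}
Let $\chi^0$ solve \eqref{chi} with $r=0$ and the same initial value, and let $v^0$ be the corresponding disturbance. The controller can compute $\chi^0$. Put
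\[
s=\chi-\chi^0,\qquad \rho=y-\int_0^\cdot\cE\chi^0\dd t,\qquad \widetilde u=u-U_0-\cL\chi^0 .
\]

\begin{lem}\label{l1}
Let Assumptions \ref{a1}--\ref{a2} hold. For admissible $u,v$,
\begin{gather}
\dot s=\cA s+\cB r,\quad s(0)=0,\qquad \dd\rho=\cE s\,\dd t+\dd\nu,\label{s}\\
\Delta(u,v)=\EE^{u,v}\big[\|\widetilde u-\cL s\|^2-\gamma^2\|r\|^2\big].\label{normal}
\end{gather}
Under $\PP^{u,v^0}$ the process $\rho$ is a Brownian motion. The logarithm of $\dd\PP^{u,v}/\dd\PP^{u,v^0}$ on $\cY_t$ is
\begin{equation}\label{lik}
\ell(t)=\int_0^t\langle\cE s,\dd\rho\rangle-\tfrac12\|\cE s\|_t^2 .
\end{equation}
\end{lem}
\begin{proof}
Subtraction gives \eqref{s}, and dividing the two densities gives \eqref{lik}. Completing squares with \eqref{X} and \eqref{xbar} yields
\begin{equation}\label{squares}
\tfrac{\dd}{\dd t}(\bar x^\top X\bar x)+|Q\bar x|^2+|\bar u|^2-\gamma^2|v|^2=|\bar u+B_2^\top X\bar x|^2-\gamma^2|r|^2 .
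\end{equation}
Since $\bar u+B_2^\top X\bar x=\widetilde u-\cL s$, integration gives \eqref{normal}.
\end{proof}

If the law is known, then $s$ is known, and $\widetilde u=\cL s$ gives $\Delta\le0$ for any sensor. This is the situation of \cite{XYM}.

\section{Bounded Real Lemma with an Entropy Term}\label{sec4}
For $0<\tau\le T$ and deterministic $r\in L^2(0,\tau)$, let $s$ solve \eqref{s} for one plant, and put
\begin{equation}\label{kstar}
\begin{gathered}
p_\tau(r)=\|\cL s\|_\tau^2-\gamma^2\|r\|_\tau^2,\qquad q_\tau(r)=\tfrac12\|\cE s\|_\tau^2,\\
\kappa^*=\inf\{\kappa\ge0:\ p_\tau(r)\le\kappa q_\tau(r)\text{ for all }\tau,r\}.
\end{gathered}
\end{equation}

\begin{ass}\label{a3}
No invisible disturbance reaches the level $\gamma$: if $r\ne0$ in $L^2(0,\tau)$ and $q_\tau(r)=0$, then $p_\tau(r)<0$.
\end{ass}

To interpret this, write $s=(s^1,s^2)$, $\sigma=s^1+s^2$ and $v=r+\gamma^{-2}B_1^\top Xs^1$. Then
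\begin{equation}\label{sigma}
\dot\sigma=(A-KE)\sigma+B_1v,\qquad \dot s^2=(A+B_2U)s^2-KE\sigma,\qquad \cE s=E\sigma .
\end{equation}
Hence Assumption \ref{a3} is automatic if $(A,B_1,E)$ is left invertible on every $[0,\tau]$. If instead $q_\tau(r)=0<p_\tau(r)$ for some $r$, then $\kappa^*=\infty$.

Write $H_\kappa=\cL^\top\cL-\frac\kappa2\cE^\top\cE$ and introduce the forward Riccati equation
\begin{equation}\label{Y}
\dot Y=\cA Y+Y\cA^\top+\gamma^{-2}\cB\cB^\top+YH_\kappa Y,\qquad Y(0)=0 .
\end{equation}
A \emph{certificate for $\kappa\ge0$} is a pair of $C^1$ matrix functions $Z\succ0$ and $G$ with
\begin{equation}\label{cert}
\dot Z+Z(\cA-G\cE)+(\cA-G\cE)^\top Z+\gamma^{-2}Z\cB\cB^\top Z+H_\kappa\preceq0\quad\text{on }[0,T].
\end{equation}
It is \emph{strict} if the inequality is strict. Let
\begin{equation}\label{mu}
\mu(\kappa)=\inf\Big\{\int_0^T\tr(G^\top ZG)\dd t:\ (Z,G)\text{ is a certificate for }\kappa\Big\}.
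\end{equation}
This is a mixed $H_2/H_\infty$ cost of the kind studied in \cite{DZGB,KRB}. The problem is convex in $(\kappa,Z,ZG)$, and $\mu$ is nonincreasing. The next lemma is a form of the usual $H_\infty$ filtering criterion \cite{NK}.

\begin{lem}\label{l2}
Let Assumptions \ref{a1}--\ref{a3} hold. Then $\kappa^*<\infty$. Equation \eqref{Y} is solvable on $[0,T]$ for $\kappa>\kappa^*$ and is not solvable for $0\le\kappa<\kappa^*$. Every $\kappa\ge0$ has a strict certificate, and for $\kappa>\kappa^*$ there is one with $G=0$.
\end{lem}
\begin{proof}
If $\kappa^*=\infty$, there are $\tau_k$ and unit vectors $r_k\in L^2(0,\tau_k)$, extended by zero, with $p_{\tau_k}(r_k)>kq_{\tau_k}(r_k)$. Along a subsequence, $\tau_k\to\tau$, $r_k\to r$ weakly, and $s_k\to s$ uniformly. Then $q_\tau(r)=0$ and $\|\cL s\|_\tau^2\ge\gamma^2\ge\gamma^2\|r\|_\tau^2$. In particular $r\neq0$, which contradicts Assumption \ref{a3}.

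Let $\kappa>\kappa^*$ and solve
\[
\dot S=\cA S+\gamma^{-2}\cB\cB^\top P,\qquad \dot P=-H_\kappa S-\cA^\top P,\qquad S(0)=0,\quad P(0)=I.
\]
Suppose $P(\tau)a=0$. For $r=\gamma^{-2}\cB^\top Pa$ we have $s=Sa$, and integrating the derivative of $\langle Sa,Pa\rangle$ gives $p_\tau(r)=\kappa q_\tau(r)$. As $p_\tau\le\kappa^*q_\tau$, both sides vanish. Thus $r=0$ and $s=0$ on $[0,\tau]$. Now $Pa$ solves a homogeneous equation and vanishes at $\tau$, so $a=0$. Therefore $P$ is invertible, and $Y=SP^{-1}$ solves \eqref{Y}.

Conversely, suppose \eqref{Y} is solvable for some $\kappa\ge0$. It remains solvable when a small $\varepsilon I$ is added to its right side and to its initial value. The new solution is positive definite, and its inverse $Z$ makes the left side of \eqref{cert} equal to $-\varepsilon Z^2$ with $G=0$. Integrating the derivative of $s^\top Zs$ gives $p_\tau\le\kappa q_\tau$, so $\kappa\ge\kappa^*$.

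Finally, if $(Z,0)$ is strict for $\kappa_0$, then $(Z,\frac14(\kappa_0-\kappa)Z^{-1}\cE^\top)$ is strict for $\kappa$.
\end{proof}

We now define the controller. Given a weighted list, let $s_i$ and $\ell_i$ be the processes $s$ and $\ell$ computed from $(y,u)$ with $v$ replaced by $\psi_i(\cdot,y,u)$. Given a certificate for $\kappa$, set
\begin{equation}\label{ctrl}
\left\{
\begin{aligned}
m&=\frac{\sum_i\pi_ie^{\ell_i}\cE s_i}{\sum_i\pi_ie^{\ell_i}},\\
\dd\xi&=\cA\xi\,\dd t+G(\dd\rho-\cE\xi\,\dd t)+\tfrac\kappa2Z^{-1}\cE^\top(m-\cE\xi)\dd t,\qquad\xi(0)=0,\\
u&=U_0+\cL(\chi^0+\xi).
\end{aligned}
\right.
\end{equation}
The list enters only through $m$, the Bayesian prediction of the drift of $\rho$.

\begin{lem}\label{l3}
Let Assumptions \ref{a1}--\ref{a2} hold. For every $M$, \eqref{ctrl} defines a controller. For every admissible $v$, whether or not it comes from the list,
\begin{equation}\label{oracle}
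\Delta(u,v)\le M\int_0^T\tr(G^\top ZG)\dd t+\kappa\inf_i\Big\{\log\frac1{\pi_i}+\frac12\EE^{u,v}\|\cE(s-s_i)\|^2\Big\}.
\end{equation}
\end{lem}
\begin{proof}
All integrands against $\dd y$ and $\dd\rho$ in \eqref{chi}, \eqref{lik} and \eqref{ctrl} are absolutely continuous. Integration by parts therefore turns \eqref{ctrl}, for each continuous $y$, into a causal equation $u=\mathcal F(y,u)$. On bounded sets, $s_i(t)$ and $\ell_i(t)$ are bounded and Lipschitz in $u\in L^1(0,t)$, uniformly in $i$. Hence $\mathcal F(y,u)(t)$ is Lipschitz there too. Since $m$ is a convex combination of the $\cE s_i$, we also have $|\mathcal F(y,u)(t)|\le c(1+\sup_{[0,t]}|y|+\int_0^t|u|)$. Picard iteration and Gronwall's inequality give a unique solution, which is admissible. The same growth bounds make the integrals against $\dd\nu$ below martingales.

The next step is the mixture argument of \cite{Weissman,NW}. By It\^o's formula,
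\[
\int_0^T\langle m,\dd\rho\rangle-\tfrac12\|m\|^2=\log\sum_j\pi_je^{\ell_j(T)}\ge\log\pi_i+\ell_i(T).
\]
Insert $\dd\rho=\cE s\,\dd t+\dd\nu$ and take expectations. With $w=m-\cE s$, we obtain
\begin{equation}\label{mix}
\tfrac12\EE\|w\|^2\le\log(1/\pi_i)+\tfrac12\EE\|\cE(s-s_i)\|^2 .
\end{equation}
The error $e=s-\xi$ starts at zero and satisfies
\[
\dd e=\big[(\cA-G\cE)e+\cB r-\tfrac\kappa2Z^{-1}\cE^\top(\cE e+w)\big]\dd t-G\dd\nu .
\]
By \eqref{cert} and $2\langle\cB^\top Ze,r\rangle\le\gamma^{-2}|\cB^\top Ze|^2+\gamma^2|r|^2$, the drift of $e^\top Ze$ is at most
\[
-|\cL e|^2+\gamma^2|r|^2-\tfrac\kappa2|\cE e+w|^2+\tfrac\kappa2|w|^2+M\tr(G^\top ZG).
\]
Integrate and use $Z(T)\succ0$. As $\widetilde u-\cL s=-\cL e$, \eqref{normal} and \eqref{mix} give \eqref{oracle}.
\end{proof}

\begin{thm}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold.

(a) Let $\kappa>\kappa^*$. For every $M$ and every weighted list there is a controller with
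\begin{equation}\label{price}
\Delta(u,\psi_i)\le\kappa\log(1/\pi_i)\quad\text{for all }i.
\end{equation}

(b) Let $0\le\kappa<\kappa^*$ and $M=1$. For every sufficiently small $\varepsilon>0$ there is a law $\psi$ such that every controller with $\Delta(u,0)\le\varepsilon$ has $\Delta(u,\psi)>\kappa\log(1/\varepsilon)$. Moreover, \eqref{price} is unattainable for some weighted list of two laws, and $\mu(\kappa)>0$.
\end{thm}
\begin{proof}
Part (a) follows from Lemmas \ref{l2} and \ref{l3} with $G=0$, because $s=s_i$ under $\psi_i$.

For (b), choose $\tau$ and $r_*$ such that $p=p_\tau(r_*)$ and $q=q_\tau(r_*)$ satisfy $p>\kappa q$. Choose $q'>q$ with $p>\kappa q'$. Let $s_*$ be the response to $r_*$, and let $v_*=r_*+\gamma^{-2}B_1^\top Xs_*^1$. For $a>0$, the law $\psi^a$ plays $v=av_*$ on $[0,\tau]$ and $r=0$ afterwards. Define a seminorm by
\[
\cN(\bar x,\bar u)^2=\|Q\bar x\|_\tau^2+\|\bar u\|_\tau^2+\bar x(\tau)^\top X(\tau)\bar x(\tau).
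\]
Applying \eqref{squares} on $[\tau,T]$, and then on $[0,\tau]$ to the pair $(s_*^1,-Us_*^2)$, gives
\begin{equation}\label{b1}
\Delta(u,\psi^a)\ge\EE^{u,\psi^a}\cN(\bar x,\bar u)^2-\gamma^2a^2\|v_*\|_\tau^2,\qquad
\cN_*^2:=\cN(s_*^1,-Us_*^2)^2=p+\gamma^2\|v_*\|_\tau^2 .
\end{equation}

Let $(\bar x^\varnothing,\bar u^\varnothing)$ be the pair computed from $(y,u)$ by \eqref{chi} with $v=0$, and put $\cN_\varnothing=\cN(\bar x^\varnothing,\bar u^\varnothing)$. This variable is $\cY_\tau$-measurable. Under $\psi^a$, linearity gives
\[
(\bar x,\bar u)=(\bar x^\varnothing,\bar u^\varnothing)+a(s_*^1,-Us_*^2)\quad\text{on }[0,\tau].
\]
The logarithm of $\dd\PP^{u,\psi^a}/\dd\PP^{u,0}$ on $\cY_\tau$ is $a\int_0^\tau\langle\cE s_*,\dd\nu\rangle+a^2q$, where $\nu$ is the innovation under $\psi^a$. Let $\Omega_a$ be the event that this logarithm is at most $a^2q'$. The probability $\PP^{u,\psi^a}(\Omega_a)$ does not depend on $u$ and tends to one as $a\to\infty$.

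Suppose $\EE^{u,0}\cN_\varnothing^2\le e^{-a^2q'}$. A change of measure gives $\EE^{u,\psi^a}[1_{\Omega_a}\cN_\varnothing^2]\le1$. By the triangle inequality on $\Omega_a$,
\[
\big(\EE^{u,\psi^a}\cN(\bar x,\bar u)^2\big)^{1/2}\ge a\,\cN_*\,\PP^{u,\psi^a}(\Omega_a)^{1/2}-1.
\]
With \eqref{b1}, this proves that, uniformly in $u$ as $a\to\infty$,
\begin{equation}\label{burst}
\EE^{u,0}\cN_\varnothing^2\le e^{-a^2q'}\quad\Longrightarrow\quad\Delta(u,\psi^a)\ge(p-o(1))a^2 .
\end{equation}
By \eqref{xbar} with $v=0$, there is a constant $c_1>0$ with $\EE^{u,0}\cN_\varnothing^2\le c_1\Delta(u,0)$. Taking $e^{-a^2q'}=c_1\varepsilon$ proves the first assertion of (b).

Apply that assertion with some $\kappa'\in(\kappa,\kappa^*)$ and $\varepsilon=(2\kappa+1)\pi$, and give $\{0,\psi\}$ the weights $(1-\pi,\pi)$. For small $\pi$,
\[
\kappa\log\frac1{1-\pi}+\pi\le\varepsilon,\qquad \kappa\log\frac1\pi+\pi<\kappa'\log\frac1\varepsilon .
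\]
Thus \eqref{price} fails even if $\pi$ is added to its right side. By Lemma \ref{l3}, this also excludes $\mu(\kappa)=0$.
\end{proof}

One unknown bit therefore costs $\kappa^*\log2$. The next theorem gives conditions under which this price does not grow with the horizon, and shows that it is then also exact for equal weights. Its lower bound uses the pulse-position idea from capacity per unit cost \cite{Verdu}.

\begin{thm}\label{t2}
Let Assumption \ref{a1} hold with constant coefficients and constant $U,U_0$. Let $\Sigma(0)$ and $X_T\succeq0$ be equilibria of their Riccati equations. Suppose that $A-KE$ and $A+B_2U$ are Hurwitz, that $(A,Q)$ is detectable, and that
\begin{equation}\label{rank}
\begin{pmatrix}\lambda I-A&-B_1\\E&0\end{pmatrix}\ \text{has full column rank for }\operatorname{Re}\lambda\ge0 .
\end{equation}
Then Assumptions \ref{a2}--\ref{a3} hold for every $T$, and $\kappa_\infty=\sup_T\kappa^*$ is finite. Moreover, $\cR_T(M,N)\le\kappa_\infty\log N$ for all $T,M,N$, and
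\[
\lim_{N\to\infty}\frac{\sup_T\cR_T(1,N)}{\log N}=\kappa_\infty .
\]
\end{thm}
\begin{proof}
Here $X\equiv X_T$. In \eqref{sigma}, the transfer functions $T_1$ from $v$ to $\cE s$ and $T_2$ from $v$ to $s$ are stable and strictly proper. By \eqref{rank}, $T_1(\lambda)$ is injective for $\operatorname{Re}\lambda\ge0$. Its Smith--McMillan form gives a rational left inverse $T_3$, possibly improper, with no poles there. Let $f=(1+\varepsilon\lambda)^{-k}$, with $k$ so large that $fT_2T_3$ is proper. Then
\[
s=(1-f)T_2v+fT_2T_3\,\cE s,\qquad \|(1-f)T_2\|_{H_\infty}\to0\ \text{ as }\varepsilon\to0 .
\]
We also have $\|v\|_\tau\le\|r\|_\tau+c\|s\|_\tau$. For small $\varepsilon$, causality therefore gives $\|\cL s\|_\tau^2\le\frac12\gamma^2\|r\|_\tau^2+c'\|\cE s\|_\tau^2$, with $c'$ independent of $\tau$. This proves Assumption \ref{a3} and $\kappa_\infty<\infty$. The upper bound on $\cR_T$ follows from Theorem \ref{t1}(a).

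For the lower bound we may assume $\kappa_\infty>0$. Take $0<\kappa<\kappa_\infty$ and choose $\tau,v_*,p,q'$ as in the previous proof. Divide the horizon $T=(N-1)\tau$ into $N-1$ windows of length $\tau$. The list consists of the zero law and one law for each window. That law plays $v=0$ before its window, the translate of $av_*$ in it, and $r=0$ after it.

Let $\cN_{\varnothing,k}$ be the analogue of $\cN_\varnothing$ for window $k$. The implication \eqref{burst} holds for each window, uniformly in $k$ and $N$, since the time before the window contributes nonnegatively to $\Delta$. By detectability, \eqref{xbar} with $v=0$ is a stable system driven by $(Q\bar x,\bar u)$. Hence
\[
\sum_k\EE^{u,0}\cN_{\varnothing,k}^2\le c_2\Delta(u,0),
\]
with $c_2>0$ independent of $N$. Choose $a$ by $e^{-a^2q'}=c_2\kappa\log N/(N-1)$. If $\Delta(u,0)\le\kappa\log N$, some window satisfies the premise of \eqref{burst}. Its law has excess at least $(p/q'-o(1))\log N$. Thus $\cR_T(1,N)\ge\kappa\log N$ for large $N$.
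\end{proof}

\section{The Solution of the Entropy-Limited Problem for Many Plants}\label{sec5}
Define
\begin{equation}\label{Phi}
\Phi(h)=\inf_{\kappa\ge0}\{\kappa h+\mu(\kappa)\},\qquad h\ge0 .
\end{equation}
Lemma \ref{l3} gives $\cR_T(M,N)\le M\Phi(M^{-1}\log N)$ for all $M,N$. We show that this bound is attained as $M\to\infty$.

Throughout this section Assumptions \ref{a1}--\ref{a3} hold. Replacing $s$ by $\Psi^{-1}s$, where $\Psi$ is a fundamental matrix of $\cA$, we assume $\cA=0$. This transforms $\cB,\cE,\cL$ and the certificates, and leaves $\mu$ unchanged.

Call a triple of matrix functions $(\Gamma,\Lambda,R)$ \emph{feasible} if $\Gamma$ is bounded, $R$ is integrable, and there is a finite positive semidefinite matrix measure $\Upsilon$ such that
\begin{equation}\label{feas}
\begin{pmatrix}\Gamma&\Lambda^\top\\\Lambda&R\end{pmatrix}\succeq0\ \text{ a.e.},\qquad
\Gamma(t)=\int_0^t(\cB\Lambda+\Lambda^\top\cB^\top-\Gamma\cE^\top\cE\Gamma)-\Upsilon([0,t])\quad(t<T).
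\end{equation}
Then $\Lambda\in L^2$. The \emph{gain} and the \emph{leakage} of the triple are
\[
\mathfrak p=\int_0^T\big[\tr(\cL\Gamma\cL^\top)-\gamma^2\tr R\big]\dd t,\qquad \mathfrak q=\frac12\int_0^T\tr(\cE\Gamma\cE^\top)\dd t .
\]
Feasible triples form a convex set, because $\Gamma\mapsto\Gamma\cE^\top\cE\Gamma$ is matrix convex. The block matrix represents the covariance of the hidden part of $(s,r)$, and $\Upsilon$ represents free disclosure. Similar constraints describe Gaussian feedback capacity \cite{SKH}.

\begin{lem}\label{l4}
For each $h>0$ there is a feasible triple with $\mathfrak q\le h$ and $\mathfrak p\ge\Phi(h)$. There is also a feasible triple with $\mathfrak p\ge\mu(0)$.
\end{lem}
\begin{proof}
With $V=ZG$, $\Phi(h)$ is the infimum of the convex functional $\kappa h+\int\tr(V^\top Z^{-1}V)$ over $\kappa\ge0$ and $C^1$ functions $Z\succ0$, $V$, subject to
\[
\begin{pmatrix}\dot Z-V\cE-\cE^\top V^\top+H_\kappa&Z\cB\\\cB^\top Z&-\gamma^2I\end{pmatrix}\preceq0 .
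\]
The constraint is affine, takes values in the continuous symmetric matrix functions, and is strictly feasible by Lemma \ref{l2}. A strictly feasible convex program of finite value has a nonnegative multiplier for which the infimum of the Lagrangian equals that value \cite[Sec.~8.6]{Lue}. Here the multiplier is a positive semidefinite matrix measure, with blocks $\dd\boldsymbol\Gamma,\dd\boldsymbol\Lambda,\dd\boldsymbol R$ arranged as in \eqref{feas}. With $\mathfrak p,\mathfrak q$ computed from these measures, the Lagrangian is $\mathfrak p+\kappa(h-\mathfrak q)+\mathcal J(Z,V)$, where
\[
\mathcal J(Z,V)=\int\tr(V^\top Z^{-1}V)\dd t+\int\tr\big((\dot Z-2V\cE)\dd\boldsymbol\Gamma\big)+2\int\tr(Z\cB\,\dd\boldsymbol\Lambda).
\]
The infimum is finite and $\mathcal J$ is positively homogeneous. Hence $\mathfrak q\le h$, $\mathcal J\ge0$ and $\mathfrak p=\Phi(h)$.

Take $V=0$ and $Z(t)=\varepsilon I+\int_t^Tf$, with continuous $f\succeq0$, and let $\varepsilon\to0$. This gives $\int\tr(f\dd\boldsymbol\Gamma)\le c\int\tr f\,\dd t$, so $\boldsymbol\Gamma$ has a bounded density $\Gamma$. By semidefiniteness, $\boldsymbol\Lambda$ also vanishes on Lebesgue null sets and has a density $\Lambda$. Discard the singular part of $\boldsymbol R$, which can only increase $\mathfrak p$.

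Now let $V\to Z\Gamma\cE^\top$ in $L^2$. Writing $\Xi$ for the integrand in \eqref{feas}, we obtain
\[
\int_0^T\tr(\dot Z\Gamma+Z\Xi)\dd t\ge0\quad\text{for all }C^1\text{ functions }Z\succeq0.
\]
This positive linear functional of $Z$ equals $\int\tr(Z\dd\Upsilon)$ for a finite positive semidefinite measure $\Upsilon$. Testing with $Z=\int_t^Tf$ gives the equation in \eqref{feas} almost everywhere, and we choose the right-continuous version of $\Gamma$.

The second assertion follows from the same argument with $\kappa$ fixed at zero.
\end{proof}

We next realize a feasible triple by a Gaussian disturbance that makes finitely many disclosures. It feeds back its estimation error, as in the coding scheme of \cite{SK}. A causal affine map $r=\varphi(\rho)$ with $|\varphi(t,\rho)|\le c(t)(1+\sup_{[0,t]}|\rho|)$, $c\in L^2$, defines a disturbance law, since $\rho$ and $\chi^0$ are affine in $(y,u)$.

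\begin{lem}\label{l5}
Suppose the matrices in \eqref{plant} and $U$ are real analytic on $[0,T]$. Let $h,\varepsilon>0$, and let a feasible triple have gain $\mathfrak p$ and leakage at most $h$. Then there are times $0=t_0<\dots<t_L=T$, a Gaussian vector $\omega=(\omega_1,\dots,\omega_L)$ independent of $\nu$, and laws $r=\varphi^\omega(\rho)$, linear in $(\omega,\rho)$, such that the error
\[
e(t)=s(t)-\EE[s(t)\mid\rho^t,\omega_1,\dots,\omega_j],\qquad t_j\le t<t_{j+1},
\]
satisfies $\EE\|\cL e\|^2-\gamma^2\EE\|r\|^2\ge\mathfrak p-\varepsilon$ and $\frac12\EE\|\cE e\|^2<h$.
\end{lem}
\begin{proof}
\emph{Step 1: making $\Gamma$ definite.} Let $\Pi_t=\int_0^t\cB\cB^\top$. Since $\cB$ is analytic, the range of $\Pi_t$ is the same for all $t>0$. For $Z=(\Pi_t+\eta I)^{-1}$ with $\eta>0$, \eqref{feas} gives
\begin{equation}\label{gram}
\tr\big(Z(t)\Gamma(t)\big)\le\int_0^t\big[2\tr(Z\cB\Lambda)-\tr(\cB^\top Z\Gamma Z\cB)\big]\le\int_0^t\tr R .
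\end{equation}
Letting $\eta\to0$ shows that $\Gamma(t)$ is supported on that range. We restrict the state space to it, so that $\Pi_t\succ0$ for $t>0$. (If the range is zero, take $r=0$.)

For small $a>0$, the triple $ae^{-t}(\Pi_t^2,\cB^\top\Pi_t,\cB^\top\cB)$ is feasible and has leakage less than $h$. Indeed, if $\Gamma_0$ is its first entry, then $\dd\Upsilon=(\Gamma_0-\Gamma_0\cE^\top\cE\Gamma_0)\dd t\succeq0$. Mix a small fraction of this triple into the given one. At an arbitrarily small loss of gain, we may thus assume that $\mathfrak q<h$ and that $\Gamma$ is uniformly positive definite on each $[\delta,T)$, $\delta>0$.

\emph{Step 2: the first interval.} Let $\theta$ be a standard Gaussian vector, put $t_1=\delta$, and use
\[
r=\cB^\top\Pi_\delta^{-1}(2\Gamma(\delta))^{1/2}\theta\quad\text{on }[0,\delta).
\]
Then $s=S\theta$ for a deterministic $S$ with $S(\delta)=(2\Gamma(\delta))^{1/2}$. By \eqref{gram}, $\EE\|r\|_\delta^2\le2\int_0^\delta\tr R$, which tends to zero with $\delta$. So does $J=\int_0^\delta S^\top\cE^\top\cE S$. The covariance of $s(\delta)$ given $\rho^\delta$ is $S(\delta)(I+J)^{-1}S(\delta)$, which dominates $\Gamma(\delta)$ for small $\delta$. The contributions of $[0,\delta]$ to $\mathfrak p$, to $\mathfrak q$ and to the two expectations in the lemma also tend to zero. Fix a sufficiently small $\delta$.

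\emph{Step 3: feedback and disclosure.} Partition $[\delta,T]$ by $t_1<\dots<t_L$, and put $F=\Lambda\Gamma^{-1}\in L^2(\delta,T)$. On this interval use $r=F(s-\widehat s)$. Here $\widehat s$ is the Kalman estimate of $s$ from $\rho$ and the vectors $\omega_j$ disclosed so far, for the system $\dot s=\cB Fs-\cB F\widehat s$, whose last term is a known input. Between partition points, $\dd\widehat s=\Gamma^\sharp\cE^\top(\dd\rho-\cE\widehat s\,\dd t)$, and the error covariance obeys
\[
\dot\Gamma^\sharp=\cB F\Gamma^\sharp+\Gamma^\sharp F^\top\cB^\top-\Gamma^\sharp\cE^\top\cE\Gamma^\sharp .
\]
Continue $S$ by $\dot S=\cB FS$. Then $s-S\theta$ is a linear function of the observed data. Suppose $\Gamma^\sharp(t_j-)\succeq\Gamma(t_j)$ for some $1\le j<L$, as Step 2 gives for $j=1$. At $t_j$ disclose
\[
\omega_j=\big(\Gamma(t_j)^{-1}-\Gamma^\sharp(t_j-)^{-1}\big)^{1/2}S(t_j)\theta+n_j,
\]
where $n_j$ is a new independent standard Gaussian vector. The Kalman update gives $\Gamma^\sharp(t_j)=\Gamma(t_j)$. Subtracting \eqref{feas} from the covariance equation now yields
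\begin{equation}\label{compare}
\Gamma^\sharp(t-)-\Gamma(t)=\int_{(t_j,t]}\Psi^\sharp(t,t')\,\Upsilon(\dd t')\,\Psi^\sharp(t,t')^\top\succeq0,\qquad t_j<t\le t_{j+1},\ t<T,
\end{equation}
where $\Psi^\sharp$ is the transition matrix of $\cB F-\frac12(\Gamma^\sharp+\Gamma)\cE^\top\cE$. The construction therefore continues by induction. Set $\omega_L=\theta$. For fixed $\omega$, integration by parts in the filter shows that $r$ is an affine function of $\rho$ with the required growth.

By Gronwall's inequality, $\Gamma^\sharp$ and $\Psi^\sharp$ are bounded independently of the partition. Hence \eqref{compare} gives
\[
\int_\delta^T(1+|F|^2)|\Gamma^\sharp-\Gamma|\le c\,\tr\Upsilon([0,T])\max_j\int_{t_j}^{t_{j+1}}(1+|F|^2),
\]
which tends to zero with the mesh. On $[\delta,T)$ we have $\EE ee^\top=\Gamma^\sharp$, $\EE|r|^2=\tr(F\Gamma^\sharp F^\top)$ and $F\Gamma F^\top\preceq R$. A fine partition thus gives both inequalities.
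\end{proof}

It remains to replace $\omega$ by a choice from a finite list. We need a layered soft-covering lemma \cite{Wyner,Cuff} for conditional means. The truncation in its proof follows \cite{CD}.

\begin{lem}\label{l6}
Let $\omega=(\omega_0,\dots,\omega_k)$ and $\rho$ be random elements of Polish spaces, and let $\rho$ have a positive conditional density $g(\rho\mid\omega)$ with respect to a fixed measure. Let $f=f(\omega,\rho)$ be square integrable with $\EE[f\mid\omega_0,\rho]=0$. Put $L_l=g(\rho\mid\omega_{\le l})/g(\rho\mid\omega_0)$.

Take a tree of depth $k$ with $n_l$ nodes at depth $l$, in which nodes of equal depth have equally many children. Label the root by $\omega_0$. Level by level, label the nodes conditionally independently, using at depth $l$ the law of $\omega_l$ given the ancestors' labels. Choose a leaf uniformly, let $\omega$ be the labels on its path, and draw $\rho$ given $\omega$. Then, for all $b_l>0$,
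\[
\EE\big|\EE[f\mid\text{labelled tree},\rho]\big|\le(\EE|f|^2)^{1/2}\sum_{l=1}^k\Big[(b_l/n_l)^{1/2}+2\,\PP(L_l>b_l)^{1/2}\Big].
\]
\end{lem}
\begin{proof}
Let $f_l=\EE[f\mid\omega_{\le l},\rho]$, and let $A_l$ be the average of $L_lf_l$ over the nodes of depth $l$. Thus $A_0=0$. Let $\PP'$ be the law under which $\rho$ is drawn from $g(\cdot\mid\omega_0)$, conditionally independently of the other labels. The true law of the labels and $\rho$ has density $n_k^{-1}\sum_{\rm leaves}L_k$ with respect to $\PP'$. By Bayes' formula, the quantity to be bounded is $\EE'|A_k|$.

Under $\PP'$, condition on $\rho$ and the labels of depth less than $l$. The $n_l$ terms $L_lf_l$ are then independent, and the mean of each is the value of $L_{l-1}f_{l-1}$ at its parent. So $A_l-A_{l-1}$ is their centered average. Split each term according to whether $L_l\le b_l$, and bound the first part by its variance. This gives
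\[
\EE'|A_l-A_{l-1}|\le\big(n_l^{-1}\EE'[L_l^2|f_l|^21_{L_l\le b_l}]\big)^{1/2}+2\EE'[L_l|f_l|1_{L_l>b_l}].
\]
One factor $L_l$ converts $\EE'$ into the expectation under the law of $(\omega_{\le l},\rho)$. Apply the Cauchy--Schwarz and Jensen inequalities and sum over $l$.
\end{proof}

\begin{thm}\label{t3}
Let Assumptions \ref{a1}--\ref{a3} hold, and let the matrices in \eqref{plant} and $U$ be real analytic on $[0,T]$, for instance constant. Then, for every $h>0$,
\[
\lim_{M\to\infty}\frac1M\,\cR_T\big(M,\lfloor e^{Mh}\rfloor\big)=\Phi(h)=\inf_{\kappa\ge0}\{\kappa h+\mu(\kappa)\}.
\]
The function $\Phi$ is concave and nondecreasing, and $\Phi(h)/h\to\kappa^*$ as $h\downarrow0$. There is a finite $h_0$ such that $\Phi(h)=\mu(0)$ for $h\ge h_0$.
\end{thm}
\begin{proof}
The upper bound was noted after \eqref{Phi}. For the lower bound, take a feasible triple with leakage at most $h$ and gain $\mathfrak p$, and apply Lemma \ref{l5}.

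\emph{Step 1: the rates.} Let $a_l=I(\omega_l;\rho^{t_l}\mid\omega_{<l})$. This counts only what leaks about layer $l$ before time $t_l$. Put
\[
c_l(t)=\EE\big|\cE s(t)-\EE[\cE s(t)\mid\rho^t,\omega_{\le l}]\big|^2,\qquad\text{so that }c_L=0.
\]
For a white Gaussian channel with feedback and finite input energy, the mutual information between message and output is half the integrated causal mean-square error of the input \cite{KZZ}. Applied conditionally on $\omega_{\le l}$, this gives $I(\omega;\rho^t\mid\omega_{\le l})=\frac12\int_0^tc_l$. By the chain rule, $a_l=\frac12\int_0^{t_l}(c_{l-1}-c_l)$. The sum over $l$ telescopes:
\begin{equation}\label{rates}
\sum_{l=1}^La_l=\frac12\sum_{j=0}^{L-1}\int_{t_j}^{t_{j+1}}c_j=\frac12\EE\|\cE e\|^2<h .
\end{equation}

\emph{Step 2: the list.} Fix $\eta>0$ with $\sum_l a_l+2L\eta<h$. Build a tree of depth $L$ in which each node of depth $l-1$ has $\lceil e^{M(a_l+2\eta)}\rceil$ children. Label it as in Lemma \ref{l6}, using the law of $M$ independent copies of $\omega$. A leaf specifies a value of $\omega$ for each plant, and hence a disturbance law for the $M$ plants. For large $M$ there are at most $\lfloor e^{Mh}\rfloor$ leaves.

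Fix the labels and any controller, and draw a leaf $\iota$ uniformly. The likelihoods \eqref{lik} of these laws are functionals of $\rho$ alone. By Lemma \ref{l1}, the law of $(\iota,\rho)$ does not depend on the controller, and the posterior of $\iota$ given $\cY_t$ is its posterior given $\rho^t$. Let $\iota_j$ be the ancestor of $\iota$ at depth $j$. Revealing $\iota_j$ on $[t_j,t_{j+1})$ can only reduce the least mean-square error. Thus \eqref{normal} gives
\begin{equation}\label{bayes}
\max_i\Delta(u,\psi_i)\ge\sum_{j=0}^{L-1}\int_{t_j}^{t_{j+1}}\EE\big|\cL s-\EE[\cL s\mid\rho^t,\iota_j]\big|^2\dd t-\gamma^2\EE\|r\|^2 ,
\end{equation}
with the labels held fixed. The right side does not depend on $u$.

\emph{Step 3: averaging over the labels.} After averaging, the selected labels and $\rho$ form $M$ independent copies of the model of Lemma \ref{l5}. Fix $t\in[t_j,t_{j+1})$. Let $f$ be $\cL e(t)$ for the first plant, and let $\bar f(t)=\EE[f\mid\text{labels},\rho^t,\iota_j]$. The difference $s(t)-e(t)$ is measurable with respect to this conditioning. By orthogonality and symmetry among the plants, the mean of the right side of \eqref{bayes} is
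\begin{equation}\label{mean}
M\big(\EE\|\cL e\|^2-\gamma^2\EE\|r\|^2-\EE\|\bar f\|^2\big),
\end{equation}
where $e$ and $r$ now refer to one plant.

Apply Lemma \ref{l6} to the subtree rooted at $\iota_j$, with observation $\rho^t$ and with the labels down to $\iota_j$ as $\omega_0$. At relative depth $l$, $\log L_l$ is a sum of $M$ independent, identically distributed, integrable variables. Since $t<t_{j+1}$, their mean satisfies
\[
\sum_{i=j+1}^{j+l}I(\omega_i;\rho^t\mid\omega_{<i})\le\sum_{i=j+1}^{j+l}a_i .
\]
Take $b_l=\exp\{M(\eta+\sum_{i=j+1}^{j+l}a_i)\}$. Then $b_l/n_l\le e^{-M\eta}$, and $\PP(L_l>b_l)\to0$ by the law of large numbers. Hence $\bar f(t)\to0$ in $L^1$ as $M\to\infty$. As a conditional expectation of a Gaussian vector with fixed law, $\bar f(t)$ is bounded in $L^4$, so it also tends to zero in $L^2$. Since $\EE|\bar f(t)|^2\le\EE|\cL e(t)|^2$, dominated convergence gives $\EE\|\bar f\|^2\to0$.

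Some choice of labels makes the right side of \eqref{bayes} at least its mean \eqref{mean}. As $\varepsilon$ in Lemma \ref{l5} is arbitrary,
\[
\liminf_{M\to\infty}M^{-1}\cR_T(M,\lfloor e^{Mh}\rfloor)\ge\mathfrak p.
\]
The first triple of Lemma \ref{l4} now proves the limit formula.

\emph{Step 4: the shape of $\Phi$.} Concavity and monotonicity follow from \eqref{Phi}. Lemma \ref{l2} gives $\mu(\kappa)=0$ for $\kappa>\kappa^*$, so $\Phi(h)\le\kappa^*h$. For $0\le\kappa<\kappa^*$, monotonicity of $\mu$ gives $\Phi(h)\ge\min\{\kappa h,\mu(\kappa)\}$, and $\mu(\kappa)>0$ by Theorem \ref{t1}. Hence $\Phi(h)/h\to\kappa^*$.

Finally, let $h_0>0$ bound the leakage of the second triple of Lemma \ref{l4}. For $h\ge h_0$, Steps 1--3 and the limit formula give $\Phi(h)\ge\mu(0)$. Taking $\kappa=0$ in \eqref{Phi} gives the reverse inequality.
\end{proof}

\begin{rmk}
For $\kappa=0$, the controller \eqref{ctrl} is affine, acts on each plant separately, and ignores the list. Beyond $h_0$, knowing the worst list is therefore asymptotically worthless.
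\end{rmk}

\section{A Numerical Example}\label{sec6}
Condition \eqref{rank} holds for the quadrotor model of \cite{XYM}, which consists of two double integrators with position measurements. For a computation that can be checked by hand, consider a single velocity channel:
\[
\dd x=(v+u)\dd t+\dd\widetilde W,\qquad\dd y=x\,\dd t+\dd W,\qquad z=(x,u).
\]
Take $\Sigma=K=1$, the stationary LQG feedback $U=-1$, $U_0=0$, and $\gamma=X=X_T=\sqrt2$. The LQG controller, whose filter ignores $v$, responds to a constant disturbance with the mean steady state $(x,u)=(2v,-v)$. Its excess against $v\equiv1$ thus grows like $3T$.

In \eqref{sigma} put $s^2=-w$. Then $\sigma=\dot w+w$, $s^1=\dot w+2w$ and $v=\ddot w+2\dot w+w$. Write $\kappa=6+4\beta^2$ with $\beta>0$, and let $\alpha=(3+2\beta+\beta^2)^{1/2}$. By \eqref{squares} and integration by parts,
\[
\kappa q_\tau-p_\tau=2\|\ddot w-\alpha\dot w+\beta w\|_\tau^2+
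\begin{pmatrix}\dot w(\tau)\\w(\tau)\end{pmatrix}^{\!\top}
\begin{pmatrix}4+2\alpha-\sqrt2&2-2\beta-2\sqrt2\\2-2\beta-2\sqrt2&5+2\beta^2+2\alpha\beta-4\sqrt2\end{pmatrix}
\begin{pmatrix}\dot w(\tau)\\w(\tau)\end{pmatrix}.
\]
Solutions of $\ddot w-\alpha\dot w+\beta w=0$ decay backward in time. Cutting them off near time zero makes the integral arbitrarily small, for any terminal data and large $\tau$. Hence $\kappa\ge\kappa_\infty$ exactly when the matrix is positive semidefinite. It is indefinite at $\beta=0.21$ and positive definite at $\beta=0.22$, so
\[
6.17<\kappa_\infty<6.20 .
\]
Against any $N$ laws, \eqref{ctrl} therefore keeps the excess at most $4.3\log_2N$ on every horizon. By Theorem \ref{t2}, no controllers can guarantee $4.27\log_2N$ for all lists and horizons.

\section{Conclusion}\label{sec7}
Under Assumptions \ref{a1}--\ref{a3}, the performance available with a measured disturbance can be obtained from the observation alone, at an additive price proportional to the description length $\log(1/\pi_i)$ of the disturbance law. One Riccati equation gives the optimal price. For many copies of an analytic plant, a mixed $H_2/H_\infty$ filtering cost gives the value at every entropy.

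For a single plant we have determined the optimal coefficient, but $\Phi$ is only shown to be an upper bound. The controller runs one filter per law, and disturbances that see the hidden noise $\widetilde W$ are not covered.

\end{document}
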